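\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Distributed Generalized Nash Equilibrium Seeking in $N$-Coalition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Hu proposed a distributed algorithm for $N$-coalition games in which each agent communicates only with its neighbors and knows only some of the shared constraints. Their main theorem states that, above a gain threshold, every Filippov solution converges to the variational equilibrium. We give a short, self-contained proof of this theorem. One inequality, derived from the nearest-point property of the projection, both confines the multipliers to a ball and yields convergence. The two finite-time tracking results that are needed are proved in a few lines each. Locally Lipschitz gradients suffice, and the argument also covers the three companion algorithms. An example shows that the threshold cannot be an arbitrary bound on the derivatives of the tracked signals, as the original proof allows.
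\end{abstract}

\section{Introduction}

In an $N$-coalition game \cite{YeHu}, each player is a network of agents. The agents of a coalition cooperate to lower the sum of their costs, and the coalitions compete. When the coalitions share constraints, the solution concept is the generalized Nash equilibrium (GNE).

A coupled inequality constraint was treated in \cite{Zeng}. Sun and Hu \cite{SunHu} allowed several convex constraints involving all the actions, and designed four continuous-time algorithms. Their main result, \cite[Theorem~4]{SunHu}, concerns partial decision information and \emph{distributive} constraints, which are divided among the agents of each coalition. Later studies such as \cite{ChenYi,Mudrik,Li} analyze different algorithms, and we know of no other proof of this theorem.

The proof in \cite{SunHu} imports two finite-time tracking theorems \cite{CaoRen,ChenCaoRen} and an invariance result from viability theory. Following \cite{Liang}, it differentiates Fukushima's gap function \cite{Fukushima} and estimates four resulting terms, one of which contains the Jacobian of the primal-dual map. It then combines a growth bound for the Lyapunov function with a contradiction argument on the derivatives of the tracked signals. The present work simplifies this proof in three ways.

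1) The primal-dual dynamics are handled by a single inequality (Lemma~\ref{energy}), whose proof uses only monotonicity and the nearest-point property. In contrast to \cite{SunHu,Liang}, neither the gradient formula for the gap function nor a Jacobian is needed.

2) This inequality bounds the distance to the equilibrium directly. The circular dependence between exact tracking and bounded multipliers is therefore settled by the first exit time from a Euclidean ball. The growth bound and the stopping time for the derivatives used in \cite{SunHu} disappear.

3) No consensus or viability theorem is quoted. Both tracking results follow from one scalar inequality, and invariance follows from variation of constants. This also closes a gap, since the average tracking lemma is false in the form quoted in \cite[Lemma~3]{SunHu}.

Several ideas come from earlier work. The plan of reaching exact tracking before a chosen time and continuing from there is that of \cite{SunHu}. The energy in the proof of Lemma~\ref{energy} is a rewriting of twice the Lyapunov function of \cite{Liang,SunHu}, which is built on \cite{Fukushima}; see \cite{Gao} for earlier work on projection dynamics. We differentiate it by an envelope argument of the kind used for best response dynamics in \cite{Hofbauer,Arcak}. The quadratic functions in the tracking lemmas are those of \cite{CaoRen} and \cite[Lemma~5]{Liang}, and the latter already uses a gain proportional to the size of the network.

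Section~\ref{pre} collects the tools and Section~\ref{pro} describes the game. Section~\ref{main} contains the main theorem, Section~\ref{full} treats full constraint information, and Section~\ref{ex} gives the example. Section~\ref{con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{pre}

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, $\mathbf 1$ for the all-one vector, and $\Pj_Q$ for the Euclidean projection onto $Q$. For a symmetric positive definite matrix $H$, let $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$. Put $\Sgn(a)=\{\sgn a\}$ for $a\ne0$ and $\Sgn(0)=[-1,1]$. Signs act componentwise, so $v^T\sigma=\|v\|_1$ for $\sigma\in\Sgn(v)$. Trajectories are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

\subsection{Preliminaries}

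Apart from basic existence and uniqueness theory for differential equations \cite{Filippov}, we use four textbook facts.

\begin{enumerate}
\item[F1)] If $Q$ is nonempty, closed and convex, then $\Pj_Q$ is $1$-Lipschitz and $(\Pj_Q[a]-a)^T(\eta-\Pj_Q[a])\ge0$ for all $\eta\in Q$ \cite[Theorem~1.5.5]{FP}.
\item[F2)] If $Q$ is also compact and $F$ is continuous, then some $x^*\in Q$ satisfies $F(x^*)^T(x-x^*)\ge0$ for all $x\in Q$ \cite[Corollary~2.2.5]{FP}.
\item[F3)] Let $Q$, $\phi$ and $g_1,\dots,g_p$ be convex, with $g<0$ at some point of $Q$. If $x^*$ minimizes $\phi$ on $\{x\in Q\mid g(x)\le0\}$, then it minimizes $\phi+\lambda^{*T}g$ on $Q$ for some $\lambda^*\ge0$ with $\lambda^{*T}g(x^*)=0$ \cite[Section~8.3]{Luenberger}.
\item[F4)] A uniformly continuous integrable function on a half-line tends to zero (Barbalat's lemma, \cite[Lemma~8.2]{Khalil}).
\end{enumerate}

A map $U$ is monotone if $(U(a)-U(b))^T(a-b)\ge0$ for all $a,b$, and strictly monotone if equality forces $a=b$. The first lemma is the core of the proof.

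\begin{lemma}[Projection Inequality]\label{energy}
Let $\Sigma\subseteq\R^d$ be closed and convex, let $U:\Sigma\to\R^d$ be monotone and locally Lipschitz, and let $\theta:[t_0,t_1]\to\Sigma$ solve
\begin{equation}\label{flow}
\dot\theta=\Pj_\Sigma[\theta-U(\theta)]-\theta .
\end{equation}
Then, for every $\theta^*\in\Sigma$,
\begin{multline}\label{key}
\|\theta(t_1)-\theta^*\|^2+2\int_{t_0}^{t_1}U(\theta)^T(\theta-\theta^*)\,dt\\
\le\|\theta(t_0)-\theta^*\|^2+\|U(\theta(t_0))\|^2 .
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{apA}.
\end{proof}

\begin{lemma}[Leader Tracking]\label{leader}
Let $H$ be symmetric positive definite, and let
$\dot e\in-\alpha He-\beta\Sgn(He)-\delta(t)$ with $\alpha\ge0$ and $\|\delta(t)\|_\infty\le c<\beta$. Then
\[
\|e(t)\|\le\max\{\sqrt{\kappa(H)}\,\|e(0)\|-(\beta-c)t,\ 0\}.
\]
\end{lemma}

\begin{lemma}[Average Tracking]\label{average}
Let $D$ be an oriented node-edge incidence matrix of a connected graph with $n$ nodes. On $[0,\tau)$, let
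\[
y=w+r,\quad \dot w\in-\gamma D\Sgn(D^Ty),\quad w(0)=0,
\]
where $\|\dot r\|_\infty\le L$ and $\gamma>nL$. Then every entry of $y(t)$ equals $\frac1n\mathbf 1^Tr(t)$ whenever $n\|r(0)\|_\infty/(\gamma-nL)\le t<\tau$.
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{leader} and \ref{average}]
See Appendix~\ref{apB}.
\end{proof}

\section{Problem Formulation}\label{pro}

\subsubsection{Game Description}
There are $N>1$ coalitions, and coalition $i$ has $n_i$ agents. Agent $(i,j)$ chooses $\x_{ij}$ in a closed convex set $\Omega_{ij}$ and has cost $f_{ij}(\x)$. Here $\x_i$ stacks the actions of coalition $i$, and $\x\in\Omega=\prod_{i,j}\Omega_{ij}\subseteq\R^M$ stacks all actions. Coalition $i$ minimizes $f_i=\sum_jf_{ij}$ over $\x_i$, subject to the shared constraints $g(\x)=[g_1(\x),\dots,g_p(\x)]^T\le0$.

\subsubsection{Graph Topology}
The agents communicate over an undirected graph $\mathcal G$, with adjacency denoted by $\sim$. Its restriction to coalition $i$ is $\mathcal G_i$.

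\begin{assumption}\label{A1}
Every $\mathcal G_i$ is connected.
\end{assumption}

\subsubsection{Game Assumptions}
Let $F(\x)=[\nabla_{\x_i}f_i(\x)]_{i=1}^N$ and $\Delta=\{\x\in\Omega\mid g(\x)\le0\}$.

\begin{assumption}\label{A2}
Each $f_i$ is convex in $\x_i$, and each $\nabla_{\x_i}f_{ij}$ is locally Lipschitz on $\R^M$.
\end{assumption}

\begin{assumption}\label{A3}
Each $g_s$ is convex with a locally Lipschitz gradient, $\Delta$ is compact, and $g<0$ at some point of $\Omega$.
\end{assumption}

\begin{assumption}\label{A4}
The map $F$ is strictly monotone on $\Omega$.
\end{assumption}

\begin{remark}
In \cite{SunHu}, smoothness of the costs is stated for $f_i$ in $\x_i$. However, the constants there are defined through Hessian bounds for the individual $f_{ij}$, and the proof uses that $F$ is $C^1$ and $g$ is $C^2$. The regularity assumed above is weaker than this.
\end{remark}

\subsubsection{Objective}
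A variational equilibrium (VE) is a point $\x^*\in\Delta$ with $F(\x^*)^T(\x-\x^*)\ge0$ for all $\x\in\Delta$. It exists by F2 and is unique by strict monotonicity. Varying $\x_i$ alone and using the convexity of $f_i$ shows that no coalition gains by a feasible deviation, so $\x^*$ is a GNE. The goal is to prove that $\x(t)\to\x^*$.

\subsubsection{A Lemma}
For $\theta=(\x,\lambda)\in\Sigma\triangleq\Omega\times\R^p_{\ge0}$, define
\begin{align*}
U(\theta)&=\Big(F(\x)+\sum_{s=1}^p\lambda_s\nabla g_s(\x),\ -g(\x)\Big),\\
\mu(\x)&=(F(\x)-F(\x^*))^T(\x-\x^*).
\end{align*}
The map $U$ is locally Lipschitz. The function $\mu$ is continuous, and it is positive on $\Omega\setminus\{\x^*\}$. The next lemma is standard.

\begin{lemma}\label{saddle}
Under Assumptions~\ref{A2}--\ref{A4}, $U$ is monotone on $\Sigma$, and there is $\theta^*=(\x^*,\lambda^*)\in\Sigma$ such that $U(\theta)^T(\theta-\theta^*)\ge\mu(\x)$ for all $\theta\in\Sigma$.
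\end{lemma}
\begin{proof}
See Appendix~\ref{apC}.
\end{proof}

\section{GNE Seeking with Distributive Constraint Information}\label{main}

Agent $(i,j)$ knows the constraints $g_s$ with $s$ in a possibly empty set $S_{ij}$. Let $q_{is}\ge1$ be the number of agents of coalition $i$ that know $g_s$.

\subsection{Partial Decision Information}

\begin{assumption}\label{A5}
The graph $\mathcal G$ is connected.
\end{assumption}

Let $H_{bl}$ be the Laplacian of $\mathcal G$ with the row and column of agent $(b,l)$ deleted. If $e$ is extended by zero at $(b,l)$, then $e^TH_{bl}e$ is the sum of its squared differences over all edges. Hence $H_{bl}$ is positive definite.

\subsubsection{Algorithm}
The following is \cite[Algorithm~4]{SunHu}, with each multiplier indexed by its constraint. Agent $(i,j)$ keeps an estimate $\z_{ij}=[\z_{ij,bl}]_{b,l}$ of $\x$, where $\z_{ij,ij}=\x_{ij}$.

\smallskip
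\noindent\textbf{Initialization:} $\x_{ij}(0)\in\Omega_{ij}$, $\w_{ij}^k(0)=0$, $\lambda_{ijs}(0)=1$.

\noindent\textbf{Dynamics:} For $1\le k\le n_i$, $s\in S_{ij}$ and $(b,l)\ne(i,j)$,
\begin{subequations}\label{alg}
\begin{align}
\dot\x_{ij}&=\Pj_{\Omega_{ij}}[\x_{ij}-\y_{ij}^j]-\x_{ij},\label{ax}\\
\y_{ij}^k&=\w_{ij}^k+\rr_{ij}^k,\label{ay}\\
\rr_{ij}^k&=n_i\nabla_{\x_{ik}}f_{ij}(\z_{ij})\notag\\
&\quad+\sum_{s\in S_{ij}}\frac{n_i}{q_{is}}\lambda_{ijs}\nabla_{\x_{ik}}g_s(\z_{ij}),\label{ar}\\
\dot\w_{ij}^k&=-\gamma_i\sum_{j':\,(i,j')\sim(i,j)}\sgn(\y_{ij}^k-\y_{ij'}^k),\label{aw}\\
\dot\lambda_{ijs}&=\begin{cases}0,&t<T_2,\\
\Pj_{\R_{\ge0}}[\lambda_{ijs}+g_s(\z_{ij})]-\lambda_{ijs},&t\ge T_2,\end{cases}\label{al}\\
\dot\z_{ij,bl}&=-\alpha\zeta_{ij,bl}-\beta\sgn(\zeta_{ij,bl}),\label{az}
\end{align}
\end{subequations}
where $\zeta_{ij,bl}=\sum_{(i',j')\sim(i,j)}(\z_{ij,bl}-\z_{i'j',bl})$.

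\subsubsection{Convergence Analysis}
The right-hand side is measurable and locally bounded, so Filippov solutions exist and can be continued while they remain bounded \cite{Filippov}. They satisfy (\ref{alg}) with $\Sgn$ in place of $\sgn$, where the two ends of an edge in (\ref{aw}) take opposite values.

Suppose that $\dot\xi=h(t)-\xi$, and that $\xi(0)$ and all $h(t)$ lie in a closed convex set. Then so does the weighted average
\[
\xi(t)=e^{-t}\xi(0)+\int_0^te^{t'-t}h(t')\,dt'.
\]
Thus $\x(t)\in\Omega$ and $\lambda_{ijs}(t)\ge0$. As in \cite[(9)]{SunHu}, we work throughout with constants $c_1,c_2$, independent of the gains, such that
\begin{equation}\label{c12}
\|\x(t)\|\le c_1,\qquad\|\dot\x(t)\|\le c_2 .
\end{equation}
In \cite{SunHu} they are obtained from a bound on $\Omega$. For bounded $\Omega$ one may take $c_1=\max_\Omega\|\x\|$ and $c_2=\operatorname{diam}\Omega$. We use no bound on $\Omega$ other than (\ref{c12}).

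The proof has three steps: 1) bound the state up to time $T$, whatever the gains $\gamma_i$ are; 2) choose a ball around $\theta^*$, and gains for which tracking is exact while the state stays in it; 3) use (\ref{key}) to show that the state never leaves the ball and that $\x$ converges.

\begin{theorem}\label{thm1}
Let Assumptions~\ref{A1}--\ref{A5} hold, and fix $T>0$, $\alpha\ge0$ and $\beta>c_2$. There is a constant $c_6(T,\alpha,\beta)>0$, independent of the initial values and of $T_2$, with the following property. If $\gamma_i>c_6(T,\alpha,\beta)$ for all $i$ and
\begin{equation}\label{T2}
\max_{b,l}\frac{\kappa(H_{bl})}{\beta-c_2}\sum_{i,j}\|\z_{ij,bl}(0)-\x_{bl}(0)\|_\infty\le T_2<T,
\end{equation}
then every Filippov solution of (\ref{alg}) extends to $[0,\infty)$, has bounded multipliers, and satisfies $\x(t)\to\x^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apD}.
\end{proof}

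\begin{remark}\label{rem}
Theorem~\ref{thm1} contains \cite[Theorem~4]{SunHu}. That statement also asserts convergence for a constant $c_6(T,\alpha,\beta)$, under the same conditions on $\alpha$, $\beta$ and $T_2$. It requires in addition that
\[
T_5\triangleq\max_{i,k}\frac{\sum_{\{j,j'\}}\|\y_{ij}^k(0)-\y_{ij'}^k(0)\|_\infty}{\gamma_i-c_6}<T,
\]
where the sum runs over the edges of $\mathcal G_i$. With our constant (\ref{c6}), this condition is not needed. The proof in \cite{SunHu} takes $c_6$ to be any strict bound on $\|\dot\rr_{ij}^k\|_\infty$. Section~\ref{ex} shows that such a choice can fail, so the constant has to be enlarged.
\end{remark}

\subsection{Full Decision Information}

Setting $\z_{ij}\equiv\x$ and $T_2=0$ in (\ref{alg}), and deleting (\ref{az}), gives \cite[Algorithm~3]{SunHu}. The next result contains \cite[Theorem~3]{SunHu}.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{A1}--\ref{A4} hold. For each $T>0$ there is $c_5(T)>0$ such that, if all $\gamma_i>c_5(T)$, every Filippov solution of this algorithm satisfies $\x(t)\to\x^*$.
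\end{theorem}
\begin{proof}
See Appendix~\ref{apE}.
\end{proof}

\section{GNE Seeking with Full Constraint Information}\label{full}

Now let every agent know every constraint. Delete the sum over $s$ from (\ref{ar}), and add $\sum_s\lambda_{ijs}\nabla_{\x_{ij}}g_s(\z_{ij})$ to $\y_{ij}^j$ in (\ref{ax}). This gives \cite[Algorithm~2]{SunHu}. Its full decision version, with $\z_{ij}\equiv\x$ and $T_2=0$, is \cite[Algorithm~1]{SunHu}.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{A1}--\ref{A4} hold. In the partial decision case, also let Assumption~\ref{A5}, $\alpha\ge0$, $\beta>c_2$ and the first inequality in (\ref{T2}) hold. Then all $\|\dot\rr_{ij}^k\|_\infty$ have a bound $c$ on $[0,\infty)$ that is independent of the $\gamma_i$. If $\gamma_i>n_ic$ for all $i$, every Filippov solution satisfies $\x(t)\to\x^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apE}.
\end{proof}

This gives \cite[Theorems~1 and 2]{SunHu}, with the constants $c_3$ and $c_4$ there taken to be $c\max_in_i$.

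\section{An Example}\label{ex}

This section is not used in the proofs. It shows that a gain of order $n_i$ can be necessary even when $\|\dot\rr_{ij}^k\|_\infty$ is bounded independently of $n_i$.

Coalition 1 is a path of $n=2m$ agents, and coalition 2 is a single agent attached to it. Agent $(1,1)$ chooses $\xi\in[-1,1]$, all other action sets are $\{0\}$, and $g\equiv-1$. Let $f_{1j}=-\xi^2/n$ for $j\le m$, $f_{1j}=2\xi^2/n$ for $j>m$, and $f_{21}=0$. Then add $\x_{ij}^2/(2n_i)$ to $f_{ij}$ for each $(i,j)\ne(1,1)$. Since $\partial f_1/\partial\xi=\xi$, all assumptions hold, with $\x^*=0$ and $c_2=2$.

Start from $\xi(0)=1$ and $\z_{ij}(0)=\x(0)$. By Lemma~\ref{leader}, $\z_{ij}\equiv\x$. Hence $\rr_{1j}^1=-2\xi$ for $j\le m$, $\rr_{1j}^1=4\xi$ for $j>m$, and all other tracked signals vanish. Put $\varepsilon=\gamma_1/m$, and let
\begin{equation}\label{planar}
\dot\xi=\Pj_{[-1,1]}[3\xi-w]-\xi,\qquad\dot w=-\varepsilon\sigma,
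\end{equation}
with $\sigma\in\Sgn(w-3\xi)$ and $w(0)=0$. Set $\w_{1j}^1=w$ for $j\le m$, $\w_{1j}^1=-w$ for $j>m$, and all other $\w_{ij}^k=0$. This solves (\ref{alg}), with the sign on the edge $(j,j+1)$ equal to $\sigma\min\{j,n-j\}/m$. It is a Filippov solution, because the switching functions have independent gradients: the path is a tree and each $H_{bl}$ is invertible.

We claim that $\xi\not\to0$ if $\varepsilon<1/4$, that is, if $\gamma_1<n/8$. Otherwise there is a last time $t_0$ with $|\xi|=1/2$. Since (\ref{planar}) is odd, we may assume $\xi(t_0)=1/2$. Put $v=2\xi-w$ and consider $t\ge t_0$. Whenever $v>\varepsilon$, we have $\dot\xi\ge\varepsilon$ and $\dot v\ge\varepsilon$, so this would persist and make $\xi$ unbounded. The case $v<-\varepsilon$ is symmetric, and thus $|v|\le\varepsilon$. In particular, $w(t_0)\ge1-\varepsilon>3\varepsilon$. While $w>3\varepsilon$, we have $3\xi-w=(w+3v)/2>0$, so $\dot w=\varepsilon$. Hence $w\to\infty$, which contradicts $w=2\xi-v$.

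For instance, take $n=200$, $\gamma_1=\gamma_2=20$, $\alpha=0$, $\beta=3$, $T_2=1/2$ and $T=1$. Every solution has $\|\dot\rr_{ij}^k\|_\infty\le12$. The choice $c_6=13$ gives $\gamma_i>c_6$ and $T_5=6/7<T$, yet the solution above does not converge. The failure comes from \cite[Lemma~3]{SunHu}, whose gain condition lacks a factor depending on the graph. Since $\nabla g=0$ and $\z_{ij}\equiv\x$, the example applies to all four algorithms.

\section{Conclusions}\label{con}

The convergence theorem of Sun and Hu follows from one inequality for projection dynamics, two elementary tracking estimates and a first exit time. The same argument covers all four of their algorithms and needs only locally Lipschitz gradients. The gain threshold contains the coalition size as a factor, and this factor cannot be removed in general.

\appendix

\subsection{Proof of Lemma~\ref{energy}}\label{apA}

Put $u=U(\theta)$, $h=\Pj_\Sigma[\theta-u]$ and $\nu=h-(\theta-u)$. These are Lipschitz functions of time, and $\dot\theta=h-\theta=\nu-u$.

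By F1, $h(t)$ minimizes $\eta\mapsto\nu(t)^T\eta$ on $\Sigma$. Comparing with $\eta=\theta^*$ gives $\nu^T(h-\theta^*)\le0$. Comparing with $\eta=h(t')$ shows that $t'\mapsto\nu(t)^Th(t')$ has a minimum at $t'=t$. Hence $\nu^T\dot h=0$, that is, $\nu^T\dot\nu=\nu^T(\dot u-\dot\theta)$. Monotonicity, applied to difference quotients, gives $\dot\theta^T\dot u\ge0$.

Therefore $E=\|\theta-\theta^*\|^2+\|u\|^2-\|\nu\|^2$ satisfies
\begin{align*}
\tfrac12\dot E&=(\nu-u)^T(\theta-\theta^*)+u^T\dot u-\nu^T(\dot u-\dot\theta)\\
&=\nu^T(h-\theta^*)-\dot\theta^T\dot u-u^T(\theta-\theta^*)\\
&\le-u^T(\theta-\theta^*).
\end{align*}
Finally, $\|\nu\|\le\|u\|$, since $h$ is at least as close to $\theta-u$ as the point $\theta\in\Sigma$ is. So $\|\theta-\theta^*\|^2\le E\le\|\theta-\theta^*\|^2+\|u\|^2$, and integration gives (\ref{key}). \hfill$\square$

\subsection{Proof of Lemmas~\ref{leader} and \ref{average}}\label{apB}

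If $\rho\ge0$ and $\rho\dot\rho\le-a\rho$ with $a>0$, then $\rho$ is nonincreasing, and $\dot\rho\le-a$ while $\rho>0$. Hence
\begin{equation}\label{scalar}
\rho(t)\le\max\{\rho(0)-at,\ 0\}.
\end{equation}

For Lemma~\ref{leader}, let $\ell=\lambda_{\min}(H)$ and $\rho=(e^THe/\ell)^{1/2}$. Then $\|e\|\le\rho\le\sqrt{\kappa(H)}\|e\|$ and $\|He\|_1\ge\|He\|\ge\ell\rho$. Thus
\[
\rho\dot\rho=(He)^T\dot e/\ell\le-(\beta-c)\|He\|_1/\ell\le-(\beta-c)\rho,
\]
and (\ref{scalar}) gives the claim.

For Lemma~\ref{average}, $\mathbf 1^TD=0$ gives $\mathbf 1^Tw\equiv0$. So the entries of $e=y-\frac1n(\mathbf 1^Tr)\mathbf 1$ sum to zero. A path from a largest entry to a smallest one shows that $\|D^Te\|_1\ge\max_je_j-\min_je_j\ge\|e\|_\infty$. Since $D^Ty=D^Te$,
\begin{align*}
e^T\dot e=e^T\dot y&=-\gamma\|D^Te\|_1+e^T\dot r\\
&\le-(\gamma-nL)\|e\|_\infty\le-\frac{\gamma-nL}{\sqrt n}\|e\|.
\end{align*}
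Apply (\ref{scalar}) to $\rho=\|e\|$, using $\|e(0)\|\le\|r(0)\|\le\sqrt n\|r(0)\|_\infty$. \hfill$\square$

\subsection{Proof of Lemma~\ref{saddle}}\label{apC}

By convexity, $B_s(a,b)\triangleq g_s(b)-g_s(a)-\nabla g_s(a)^T(b-a)\ge0$. For $\theta,\theta'\in\Sigma$, expanding gives
\begin{multline}\label{mono}
(U(\theta)-U(\theta'))^T(\theta-\theta')=(F(\x)-F(\x'))^T(\x-\x')\\
+\sum_s\big(\lambda_sB_s(\x,\x')+\lambda_s'B_s(\x',\x)\big),
\end{multline}
so $U$ is monotone. Take $\lambda^*$ from F3 with $Q=\Omega$ and $\phi(\x)=F(\x^*)^T\x$. The first-order condition for the minimum on $\Omega$, together with $-g(\x^*)^T(\lambda-\lambda^*)=-g(\x^*)^T\lambda\ge0$, gives $U(\theta^*)^T(\theta-\theta^*)\ge0$. Add this to (\ref{mono}) with $\theta'=\theta^*$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm1}}\label{apD}

\emph{Step 1: Bounds that do not involve $\gamma_i$.}
Fix a scalar coordinate $\xi$ of $\x_{bl}$, and let $e$ collect the errors in the other agents' estimates of it. By (\ref{az}),
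\[
\dot e\in-\alpha H_{bl}e-\beta\Sgn(H_{bl}e)-\dot\xi\mathbf 1,\qquad|\dot\xi|\le c_2 .
\]
By (\ref{T2}), $\sqrt{\kappa(H_{bl})}\|e(0)\|\le\kappa(H_{bl})\|e(0)\|_1\le(\beta-c_2)T_2$. Lemma~\ref{leader} then gives $\|e(t)\|\le\beta\max\{T_2-t,0\}$. Hence $\z_{ij}=\x$ for $t\ge T_2$. By (\ref{c12}) and (\ref{az}), both $\z_{ij}$ and $\dot\z_{ij}$ are bounded at all times in terms of $T,\alpha,\beta$.

All copies $\lambda_{ijs}$ of the $s$-th multiplier equal $1$ until $T_2$. Afterwards they solve the same Lipschitz equation $\dot\lambda_s=\max\{g_s(\x),-\lambda_s\}$, so they have a common value $\lambda_s\ge0$. Moreover,
\[
|\dot\lambda_s|\le G\triangleq\max_{\|\x\|\le c_1}\|g(\x)\|_\infty .
\]
Thus, for $t\le T$, the point $\theta=(\x,\lambda)$ lies in the compact set
\[
K=\{\x\in\Omega\mid\|\x\|\le c_1\}\times[0,1+GT]^p .
\]
For fixed gains $\dot\w_{ij}^k$ is bounded too, so the solution extends to $[0,\infty)$.

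\emph{Step 2: The threshold.}
With $\theta^*$ from Lemma~\ref{saddle}, put
\[
R=1+\max_{\eta\in K}\big(\|\eta-\theta^*\|+\|U(\eta)\|\big).
\]
Let $\tau$ be the first time at which $\|\theta-\theta^*\|=R$, with $\tau=\infty$ if there is none. By Step 1, $\tau>T$. Each $\rr_{ij}^k$ is a locally Lipschitz function of $(\z_{ij},\lambda)$. On $[0,\tau)$, these arguments and their derivatives are bounded in terms of $T,\alpha,\beta$. Hence some $L=L(T,\alpha,\beta)>0$ bounds all $\|\rr_{ij}^k\|_\infty$ and $\|\dot\rr_{ij}^k\|_\infty$ on $[0,\tau)$. Define
\begin{equation}\label{c6}
c_6(T,\alpha,\beta)=(1+1/T)\,L\,\max_in_i .
\end{equation}

\emph{Step 3: Convergence.}
If $\gamma_i>c_6$, then $n_iL/(\gamma_i-n_iL)<T$. Apply Lemma~\ref{average} to each coordinate of (\ref{ay}) and (\ref{aw}). Since $q_{is}$ agents of coalition $i$ know $g_s$, on $[T,\tau)$ we obtain
\[
\y_{ij}^j=\frac1{n_i}\sum_{j'}\rr_{ij'}^j=\nabla_{\x_{ij}}f_i(\x)+\sum_s\lambda_s\nabla_{\x_{ij}}g_s(\x).
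\]
So $\theta$ solves (\ref{flow}) on $[T,\tau)$. As $\theta(T)\in K$, Lemmas~\ref{energy} and \ref{saddle} give, for $T\le t<\tau$,
\begin{equation}\label{final}
\|\theta(t)-\theta^*\|^2+2\int_T^t\mu(\x(t'))\,dt'\le(R-1)^2 .
\end{equation}
Since $\mu\ge0$ and $\theta$ is continuous, this forces $\tau=\infty$. Thus $\lambda$ is bounded and $\mu(\x(t))$ is integrable.

By (\ref{c12}), $\mu(\x(t))$ is uniformly continuous, so it tends to zero by F4. Every limit point of the bounded trajectory $\x(t)$ is then a zero of $\mu$ in $\Omega$, and the only such zero is $\x^*$. Hence $\x(t)\to\x^*$. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm2} and \ref{thm3}}\label{apE}

For Theorem~\ref{thm2}, use Appendix~\ref{apD} with $e\equiv0$ and $T_2=0$. The constant (\ref{c6}) then depends only on $T$ and serves as $c_5(T)$.

For Theorem~\ref{thm3}, Step 1 holds for any fixed $T>T_2$, with $e\equiv0$ in the full decision case. Since $\rr_{ij}^k$ now depends only on $\z_{ij}$, this gives the bound $c$. Lemma~\ref{average} applies with $L=c$ and $\tau=\infty$, so $\theta$ solves (\ref{flow}) from some finite time on. Lemmas~\ref{energy} and \ref{saddle} show that $\mu(\x(t))$ is integrable, and the last paragraph of Step 3 gives $\x(t)\to\x^*$. \hfill$\square$

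\end{document}
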